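\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathcal{E}_T}
\newcommand{\rcx}{r_{cx}}
\newcommand{\Ct}{\mathrm{Ct}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\vol}{\mathrm{vol}}
\begin{document}
\title{The barycentre of a Gibbs distribution,\\ by comparison with the uniform distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The barycentre of a Gibbs distribution}
\institute{}
\maketitle

\begin{abstract}
Let $U$ be a function on a compact Riemannian symmetric space $M$, which attains its minimum at a single point $x^*$, and let $\E(x)=\frac12\int d^2(x,z)P_T(dz)$, where $P_T\propto\exp(-U/T)$. For $M$ simply connected, $U$ of class $C^2$, and $\delta$ less than half the convexity radius, Said and Manton proved the following theorem. Below an explicit temperature $T_\delta$, the function $\E$ is strongly convex on $B(x^*,\delta)$ and has a unique global minimiser, which equals $x^*$ when the geodesic symmetry at $x^*$ preserves $U$. The present work gives a short proof, with no analysis of the cut locus. The idea is that the second differences of $\frac12d^2(\cdot,z)$ never exceed $1$ and average to $0$ over $z\in M$, so that their negative part is automatically bounded in mean. The proof applies to every compact symmetric space, every continuous $U$, and every $\delta$ less than the convexity radius. It gives $T_\delta$ in closed form.
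\keywords{Riemannian barycentre \and Gibbs distribution \and symmetric space \and strong convexity.}
\end{abstract}

A probability distribution carried by a small enough geodesic ball has exactly one Riemannian barycentre, by the theorems of Karcher and Afsari~\cite{karcher,afsari}. These theorems do not apply to a Gibbs distribution, whose support is the whole manifold. Said and Manton~\cite{sm} showed that, on a simply connected compact symmetric space, uniqueness nevertheless holds at low temperature (see also~\cite{sm21} and Chapter~2 of~\cite{said}).

The difficulty is that the Hessian of $\frac12d^2(\cdot,z)$ is unbounded below near the cut locus of $z$, so a small amount of distant mass might destroy convexity. In~\cite{sm}, this is overcome by describing the cut locus through restricted roots, bounding the topological dimension of a union of cut loci, proving uniform integrability of the singular Hessians, and estimating their integral in polar coordinates.

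Can the distant mass be controlled without looking at the singularity? It can, because the mean squared distance under the \emph{uniform} distribution is a constant function. Lemma~\ref{lem} below combines this fact with an easy \emph{upper} bound on second differences, and the required lower bound follows in one line. All four steps just listed are avoided. The theorem of Said and Manton is obtained, under weaker hypotheses, as Propositions~\ref{prop:convex} and~\ref{prop:sym}. No result of~\cite{sm} is used.

The closest precedent for this comparison is on the circle, where Hotz and Huckemann~\cite{hh} found by direct calculation that a barycentre is locally unique if the density at its antipode is below the uniform density. The upper bound on second differences is classical, being a case of Toponogov's theorem. Bounds of this kind are applied to barycentres, for instance, by Lytchak and Huckemann~\cite{lh}, who integrate them to show that the mean squared distance is semiconcave.

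\section{Location of the barycentre}\label{sec:location}
Throughout, $M$ is a compact connected Riemannian symmetric space, of dimension $n\geq1$ and diameter $D$, and $\nu=\vol/\vol(M)$ is its uniform distribution. The following textbook properties of such spaces will be used~\cite{helgason}: the isometries form a Lie group which acts transitively, the curvature tensor is parallel, and the sectional curvature is non-negative.

Write $\kappa^2$ for the largest sectional curvature, and $\rcx$ for the smaller of $\pi/(2\kappa)$ and the convexity radius. In the simply connected setting of~\cite{sm}, these two numbers coincide. Open balls $B(x,r)$ with $r<\rcx$ are convex, and $\rcx$ is at most the injectivity radius, hence at most $D$~\cite{chavel}.

Let $U:M\to\mathbb{R}$ be continuous, with a unique global minimiser $x^*$. After adding a constant, $U(x^*)=0$. The Gibbs distribution at temperature $T>0$ is
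$$
P_T(dz)=p_T(z)\,\nu(dz),\qquad p_T=\frac{e^{-U/T}}{Z(T)},\qquad Z(T)=\int_M e^{-U/T}\,d\nu .
$$
Its barycentres are the global minimisers of the continuous function
\begin{equation}\label{eq:E}
\E(x)=\int_M f_z(x)\,P_T(dz),\qquad\text{where } f_z(x)=\tfrac12\,d^2(x,z).
\end{equation}
At least one exists, by compactness. For $0<\eta\leq D$, put
$$
U_\eta=\min_{z\notin B(x^*,\eta)}U(z)>0,\qquad
\varepsilon_T(\eta)=\max_{z\notin B(x^*,\eta)}p_T(z)=\frac{e^{-U_\eta/T}}{Z(T)} .
$$
The single number $\varepsilon_T(\eta)$ will control both the position of the barycentres and the convexity of $\E$.

\begin{proposition}\label{prop:location}
For all $T>0$ and $0<\eta\leq D$, each barycentre $\bar x_T$ of $P_T$ satisfies
\begin{equation}\label{eq:location}
d(\bar x_T,x^*)\;\leq\;2\int_M d(x^*,z)\,P_T(dz)\;<\;2\eta+2D\,\varepsilon_T(\eta).
\end{equation}
\end{proposition}

\section{Strong convexity and uniqueness}\label{sec:convex}
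Convexity will be measured by second differences, so that no derivative has to pass under an integral sign. Call a unit-speed geodesic $\gamma:[-h,h]\to M$, with $h>0$, a \emph{segment}. For a continuous function $F$, set
$$
\Delta_\gamma F=\frac{F(\gamma(h))-2F(\gamma(0))+F(\gamma(-h))}{h^2}.
$$
Say that $F$ is \emph{$\alpha$-convex} on an open ball if $\Delta_\gamma F\geq\alpha$ for all segments in that ball. Since a continuous midpoint-convex function is convex, this means that $F(\gamma(t))-\alpha t^2/2$ is convex in $t$ along each such segment. If $F$ is $C^2$, it means $\nabla^2F\geq\alpha$. Strong convexity is $\alpha$-convexity for some $\alpha>0$.

As in~\cite{sm}, write $\Ct(r)=\kappa r\cot(\kappa r)$, understood as $1$ if $\kappa=0$. For $0<r<\rcx$, this number belongs to $(0,1]$.

\begin{lemma}\label{lem}
Let $\gamma$ be a segment, and define $q(z)=1-\Delta_\gamma f_z$ for $z\in M$.\\[0.1cm]
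\textbf{(i)} $q$ is a probability density: $q\geq0$ and $\int_M q\,d\nu=1$.\\[0.1cm]
\textbf{(ii)} If $\gamma$ lies in $B(z,r)$, where $r<\rcx$, then $q(z)\leq1-\Ct(r)$.
\end{lemma}

By (i), $1-\Delta_\gamma\E=\int q\,p_T\,d\nu$ is the integral of a product of two probability densities. When $\gamma$ is close to $x^*$, the first density is small near $x^*$, by (ii). At low temperature, the second is small everywhere else. This is the reason for the main proposition.

\begin{proposition}\label{prop:convex}
Let $0<\delta<\rcx$.\\[0.1cm]
\textbf{(i)} For all $T>0$ and $0<\eta<\rcx-\delta$, each segment $\gamma$ in $B(x^*,\delta)$ satisfies
\begin{equation}\label{eq:convex}
\Delta_\gamma\E\;\geq\;\Ct(\delta+\eta)-\varepsilon_T(\eta).
\end{equation}
\textbf{(ii)} Let $T\leq T_\delta$, with $T_\delta>0$ given by (\ref{eq:T}) below. Then $\E$ is strongly convex on $B(x^*,\delta)$, with $\alpha=\frac12(1-\delta/\rcx)$. Moreover, $\E$ has exactly one global minimiser $\bar x_T$ on $M$, and $\bar x_T\in B(x^*,\delta)$.
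\end{proposition}

On the circle, $\Ct=1$, and the calculation in~\cite{hh} gives $\E''(x)=1-p_T(-x)$. Thus (\ref{eq:convex}) extends that identity, as an inequality, to all compact symmetric spaces. These include spaces whose cut locus has codimension one, where the Hessian of $\E$ acquires an additional term~\cite{hlw}. Second differences take this term into account without computing it.

The range $\delta<\rcx$ is twice that of~\cite{sm}, and cannot be enlarged on $S^2$. Indeed, strong convexity on an open hemisphere would give, by continuity, $\Delta_\gamma\E>0$ for short arcs of its boundary circle. This fails for an arc centred where $\E$ is largest on that circle.

\section{Computing $T_\delta$}\label{sec:T}
Given $0<\delta<\rcx$, set
\begin{equation}\label{eq:eta}
\eta=\tfrac14\min\{\delta,\ \rcx-\delta\},
\end{equation}
and take any two numbers $u$ and $m$ such that
\begin{equation}\label{eq:um}
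0<u\leq U_\eta,\qquad 0<m\leq\nu\{U\leq u/2\}.
\end{equation}
Such numbers exist, because $\{U\leq u/2\}$ is a neighbourhood of $x^*$. The temperature in Proposition~\ref{prop:convex} is
\begin{equation}\label{eq:T}
T_\delta=\frac{u}{2\log\big(D/(\eta m)\big)} .
\end{equation}
It is positive, since $\eta<D$ and $m\leq1$.

In~\cite{sm}, the minimum of $U$ is non-degenerate, and the temperature is computed from constants $0<\mu_{\min}\leq\mu_{\max}$ and $0<\rho\leq D$ for which
\begin{equation}\label{eq:quad}
\mu_{\min}\,d^2(z,x^*)\leq2U(z)\leq\mu_{\max}\,d^2(z,x^*)\qquad\text{when } d(z,x^*)\leq\rho .
\end{equation}
The same data provide $u$ and $m$. The lower bound in (\ref{eq:quad}) allows the choice $u=\min\{U_\rho,\mu_{\min}\eta^2/2\}$. The upper bound gives $u\leq U_\rho\leq\mu_{\max}\rho^2/2$, so that $r=(u/\mu_{\max})^{1/2}$ is less than $\rho$, and $U\leq u/2$ on $B(x^*,r)$. In non-negative curvature, the Bishop--Gromov theorem~\cite{chavel} states that $t^{-n}\,\vol\, B(x^*,t)$ is non-increasing in $t$. Hence $m=(r/D)^n$ is allowed, and (\ref{eq:T}) becomes
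\begin{equation}\label{eq:T2}
T_\delta=\frac{u}{2\log(D/\eta)+n\log(\mu_{\max}D^2/u)},\qquad
u=\min\Big\{U_\rho,\ \frac{\mu_{\min}\eta^2}{2}\Big\}.
\end{equation}
With the other parameters fixed, this is of order $1/n$. By contrast, the temperature defined in Section~3 of~\cite{sm} is at most $\mu_{\min}\delta^4D^{-2}(2/\pi)^{2n-2}(\mu_{\min}/\mu_{\max})^n$, which is exponentially small in $n$.

The smoothness of $\E$ and the Hessian estimate of~\cite{sm} can also be recovered. The following corollary is recorded for comparison, and none of the three propositions depends on it.

\begin{corollary}\label{cor}
Assume $U$ is $C^2$.\\[0.1cm]
\textbf{(i)} For every $T>0$, the function $\E$ is $C^2$ on $M$.\\[0.1cm]
\textbf{(ii)} Let $n\geq2$ and $\delta<\frac12\rcx$, and let (\ref{eq:quad}) hold with $\rho\leq\frac12\rcx$. If $T\leq\mu_{\max}\rho^2/(4n)$, then
\begin{equation}\label{eq:hess}
\nabla^2\E\;\geq\;\Ct(2\delta)-\vol(M)f(T)\qquad\text{on } B(x^*,\delta),
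\end{equation}
where $f(T)=(2/\pi)\big(\pi\mu_{\max}/(8T)\big)^{n/2}e^{-U_\delta/T}$.
\end{corollary}

The corresponding lower bound in~\cite{sm} is $\Ct(2\delta)(1-\vol(M)f(T))-\pi A_Mf(T)$, with the same $f(T)$, for $T$ below an implicitly defined $T_o$. The constant $A_M$ is obtained from the polar integral for $\vol(M)$ by replacing the Jacobian, a product of sines, with $1$. Therefore $A_M\geq\vol(M)$, and (\ref{eq:hess}) is the stronger bound. The temperatures given here replace those of~\cite{sm}; they are not claimed to be larger for every $U$.

\section{Global optimisation}\label{sec:opt}
The geodesic symmetry at $x^*$ is the isometry $s$ of $M$ which sends $\Exp_{x^*}(w)$ to $\Exp_{x^*}(-w)$, where $\Exp$ is the Riemannian exponential. When $s$ preserves $U$, minimising $\E$ solves the problem of minimising $U$ exactly.

\begin{proposition}\label{prop:sym}
Suppose $U\circ s=U$. If $0<\delta<\rcx$ and $T\leq T_\delta$, then $x^*$ is the only global minimiser of $\E$.
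\end{proposition}

\noindent\textbf{Example:} let $M$ be the real Grassmann manifold of orthogonal projectors of rank $k$ in $\mathbb{R}^N$, with $0<k<N$. Let $C$ be a symmetric matrix whose $k$th largest eigenvalue is strictly greater than the next, and let $x^*$ project onto the span of its $k$ leading eigenvectors. Then $U(x)=\mathrm{tr}\,C(x^*-x)$ is minimised only at $x^*$. The symmetry $s$ is conjugation by $2x^*-I$, which commutes with $C$, so Proposition~\ref{prop:sym} applies. The complex version of this example is in~\cite{sm}. The real version falls outside the hypotheses made there, since $M$ is not simply connected.

\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:location}}
Write $a=d(\bar x_T,x^*)$ and $W=\int d(x^*,z)P_T(dz)$. Squaring and integrating the triangle inequality $d(\bar x_T,z)\geq|a-d(x^*,z)|$ gives
$$
0\;\geq\;\E(\bar x_T)-\E(x^*)\;\geq\;\tfrac12a^2-aW,
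$$
so $a\leq2W$. The ball $B(x^*,\eta)$ contributes less than $\eta$ to the integral $W$, and its complement contributes at most $D\,\varepsilon_T(\eta)$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem}}
The two pointwise bounds on $q$ are standard comparison inequalities (for the second, see~\cite{karcher}). In a symmetric space, both can be read from the Jacobi equation, as follows.

Let $x\in M$ and $w\in T_xM$. The curvature operator $R(\cdot,w)w$ has an orthonormal eigenbasis $(e_i)$, with eigenvalues $\lambda_i^2$, where $0\leq\lambda_i\leq\kappa\|w\|$. Let $e_i(t)$ be the parallel transport of $e_i$ along $\Exp_x(tw)$. Since $R$ is parallel, the Jacobi equation has constant coefficients in this frame. Its solution with $J_i(0)=0$ and $J_i'(0)=e_i$ is
\begin{equation}\label{eq:jacobi}
J_i(t)=\frac{\sin(\lambda_it)}{\lambda_i}\,e_i(t),
\end{equation}
read as $t\,e_i(t)$ if $\lambda_i=0$.\\[0.2cm]
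\textbf{Proof of \textit{(i)}:} the derivative of $\Exp_x$ at $w$ sends the $e_i$ to the vectors $J_i(1)$, which are orthogonal and of norm at most $1$. Hence $\Exp_x$ is $1$-Lipschitz on all of $T_xM$. Take $x=\gamma(0)$ and $v=\dot\gamma(0)$. Any $z\in M$ can be written $z=\Exp_x(w)$ with $\|w\|=d(x,z)$, and then
$$
f_z(\gamma(h))+f_z(\gamma(-h))\;\leq\;\tfrac12\|w-hv\|^2+\tfrac12\|w+hv\|^2\;=\;2f_z(\gamma(0))+h^2 .
$$
This says $q(z)\geq0$.

Next, the function $x\mapsto\int f_z(x)\,\nu(dz)$ is invariant under isometries, since they preserve $d$ and $\nu$. By transitivity it is constant, so its second difference $\int\Delta_\gamma f_z\,\nu(dz)$ is zero. This says $\int q\,d\nu=1$.\hfill$\blacksquare$\\[0.2cm]
\textbf{Proof of \textit{(ii)}:} use (\ref{eq:jacobi}) with $x=z$ and $\|w\|<r$. As $r$ is below the injectivity radius, $f_z$ is smooth on $B(z,r)$, and its gradient at $\Exp_z(w)$ is the velocity of $\Exp_z(tw)$ at $t=1$. Differentiating in $w$ shows that $\nabla^2f_z$ sends $J_i(1)$ to $J_i'(1)$. Its eigenvalues are therefore $\lambda_i\cot\lambda_i$. These are at least $\Ct(r)$, because $t\cot t$ decreases on $[0,\pi/2]$. Thus $(f_z\circ\gamma)''\geq\Ct(r)$, and so $\Delta_\gamma f_z\geq\Ct(r)$.\hfill$\blacksquare$

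\subsection{Proof of Proposition~\ref{prop:convex}}
\textbf{Proof of \textit{(i)}:} write $B=B(x^*,\eta)$. For $z\in B$, the segment $\gamma$ lies in $B(z,\delta+\eta)$. By Lemma~\ref{lem},
$$
1-\Delta_\gamma\E=\int_M q\,p_T\,d\nu\;\leq\;\big(1-\Ct(\delta+\eta)\big)\int_Bp_T\,d\nu\;+\;\varepsilon_T(\eta)\int_{M\setminus B}q\,d\nu .
$$
Both integrals on the right are at most $1$, which gives (\ref{eq:convex}).\hfill$\blacksquare$\\[0.2cm]
\textbf{Proof of \textit{(ii)}:} take $\eta$, $u$ and $m$ from (\ref{eq:eta}) and (\ref{eq:um}). Integrating over $\{U\leq u/2\}$ shows that $Z(T)\geq m\,e^{-u/(2T)}$. For $T\leq T_\delta$, it follows that
\begin{equation}\label{eq:eps}
\varepsilon_T(\eta)\;\leq\;m^{-1}e^{-u/(2T)}\;\leq\;\eta/D .
\end{equation}
On $[0,\pi/2]$ one has $t\cot t\geq\cos t\geq1-2t/\pi$, so $\Ct(r)\geq1-r/\rcx$ for $r<\rcx$. Since $D\geq\rcx$, inequalities (\ref{eq:convex}) and (\ref{eq:eps}) yield
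$$
\Delta_\gamma\E\;\geq\;1-\frac{\delta+2\eta}{\rcx}\;\geq\;\frac12\Big(1-\frac{\delta}{\rcx}\Big)\;>\;0
$$
for each segment $\gamma$ in $B(x^*,\delta)$. This is the stated strong convexity.

By (\ref{eq:location}) and (\ref{eq:eps}), every global minimiser is at distance less than $4\eta\leq\delta$ from $x^*$. Two distinct global minimisers would thus be the endpoints of a segment $\gamma$ in the convex ball $B(x^*,\delta)$. This segment would have $\Delta_\gamma\E\leq0$, a contradiction.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}
\textbf{Proof of \textit{(i)}:} this is the usual argument for the smoothness of a convolution. For $g$ in the isometry group $G$, a change of variables gives
$$
\E(g\cdot x^*)=\int_M f_z(x^*)\,p_T(g\cdot z)\,\nu(dz).
$$
The right-hand side is $C^2$ in $g$, because $p_T$ is $C^2$ and $M$ is compact. The map $g\mapsto g\cdot x^*$ is a submersion of $G$ onto $M$, so $\E$ is $C^2$.\hfill$\blacksquare$\\[0.2cm]
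\textbf{Proof of \textit{(ii)}:} for $w\in T_{x^*}M$ with $\|w\|<\rho$, one of the $\lambda_i$ in (\ref{eq:jacobi}) is zero and the others are at most $\pi/4$. The Jacobian of $\Exp_{x^*}$ at $w$ is then at least $(2\sqrt2/\pi)^{n-1}\geq\sqrt2\,(2/\pi)^{n-1}$. By Markov's inequality, a centred Gaussian vector with covariance $(T/\mu_{\max})I$ has norm less than $\rho$ with probability at least $1-nT/(\mu_{\max}\rho^2)\geq3/4$. Integrating over $B(x^*,\rho)$ and using (\ref{eq:quad}),
$$
\vol(M)\,Z(T)\;\geq\;\frac{3\sqrt2}{4}\Big(\frac2\pi\Big)^{n-1}\Big(\frac{2\pi T}{\mu_{\max}}\Big)^{n/2}\;\geq\;\frac\pi2\Big(\frac{8T}{\pi\mu_{\max}}\Big)^{n/2}.
$$
Hence $\varepsilon_T(\delta)\leq\vol(M)f(T)$, and (\ref{eq:hess}) follows from (\ref{eq:convex}) with $\eta=\delta$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:sym}}
The isometry $s$ preserves $\nu$ and $U$, so it preserves $P_T$, and $\E\circ s=\E$. It must then fix the unique minimiser $\bar x_T$ given by Proposition~\ref{prop:convex}. Write $\bar x_T=\Exp_{x^*}(w)$ with $\|w\|<\delta$. Then $\Exp_{x^*}(w)=\Exp_{x^*}(-w)$. Since $\delta$ is below the injectivity radius, $w=0$, and $\bar x_T=x^*$.\hfill$\blacksquare$

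\end{document}
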